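\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ddiv}{\operatorname{div}}
\renewcommand{\d}{\,\mathrm{d}}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{A Thresholding Theorem for Vectorial Functional Lifting on Planar Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Thresholding Theorem for Vectorial Functional Lifting}
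\institute{}
\maketitle

\begin{abstract}
Functional lifting replaces a nonconvex variational problem by a convex one over measure-valued maps. For scalar ranges, thresholding decomposes a lifted minimizer into global minimizers of the original problem. For vectorial ranges such a decomposition may not exist. We determine exactly when it does, for simply connected planar domains, Lipschitz semiconcave data terms, uniformly convex $C^{1,1}$ regularizers, and lifted minimizers that stay away from the boundary of a convex range. Such a minimizer is a superposition of global minimizers of the same energy if and only if the distributional curvature of its velocity field vanishes. No regularity of the minimizer is assumed. Moreover, its part of dimension less than one, which includes all atoms, is always such a superposition. If all lifted minimizers avoid the boundary of the range, it follows that the lifting is exact if and only if it has the same value as a second convex relaxation based on currents. Examples show that dimension one is the sharp threshold and that the theorem fails on an annulus and for $C^{1,\gamma}$ data terms with $\gamma<1$.
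\end{abstract}

\section{Motivation and Introduction}

Optical flow, image registration and many related tasks lead to functionals
\begin{equation}
F(u):=\int_\Omega \rho(x,u(x))+\eta(\nabla u(x))\d x,\qquad u\in W^{1,2}(\Omega,\Gamma),
\label{eq:F}
\end{equation}
with an image domain $\Omega\subset\R^2$, a compact range $\Gamma\subset\R^s$, a convex regularizer $\eta$ and a nonconvex data term $\rho$. Vogt, Haase, Bednarski and Lellmann \cite{vogt2020} convexify such problems with tools from dynamical optimal transport. They replace $u$ by a family $(\mu_x)_{x\in\Omega}$ of probability measures on $\Gamma$, regarded as a measure $\mu$ on $\Omega\times\Gamma$. For regularizers of quadratic growth, their lifted functional is
\begin{equation}
\cF(\mu):=\inf\Big\{\int \rho+\eta(v)\d\mu\ :\ v\in L^2_\mu,\ \ \nabla_x\mu+\ddiv_z(v\mu)=0\Big\}.
\label{eq:lifted}
\end{equation}
The measure $\delta_u$ on the graph of $u$ is admissible with $v=\nabla u$. Hence $\min\cF\le\min F$, and we call the lifting \emph{exact} if equality holds.

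In the scalar case, lifting owes its success to the thresholding theorem \cite{pock2010}: the quantiles of a lifted minimizer are global minimizers of $F$. The article \cite{vogt2020} ends by asking what remains of this for $s\ge2$. Are lifted minimizers related to minimizers of $F$, and can the latter be extracted from the former?

Two phenomena can prevent a solution $(\mu,v)$ of the continuity equation from decomposing into graphs with slope $v$. The first is \emph{curvature}: the system $\nabla u=v(x,u)$ may violate its integrability condition. The second is \emph{branching}, as in $\mu_x=\frac12(\delta_{\sqrt x}+\delta_{-\sqrt x})$ with $x\in\mathbb C$. Here the curvature vanishes even in the sense of distributions, and still $\mu$ contains no graph.

We prove that, under the assumptions of Section~\ref{sec:prelim}, curvature is the only obstruction for \emph{minimizers}. The reason is that a branch point is never optimal. Blurring the sheets near it saves a definite amount of energy, whereas localizing the blur costs arbitrarily little because points have zero capacity. The main work is to make this precise for an arbitrary measure, in which neither sheets nor branch points are given in advance.

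\subsection{Related Work}

\subsubsection{Functional Lifting}
The scalar theory \cite{pock2010} rests on the calibration method \cite{alberti2003}. Vectorial liftings use measures \cite{vogt2020} or currents \cite{mollenhoff2019}. Problem \eqref{eq:lifted} is equivalent to the occupation measure relaxation, which is exact if the domain or the range is one-dimensional \cite{korda2022} and under joint convexity assumptions \cite{fantuzzi2022,henrion2023}. Korda and R\'ios-Zertuche \cite{korda2022} construct a Lagrangian whose relaxed minimizer is a double cover and has lower energy than every function. Further examples with a gap are due to Kroshnin, Lavenant and Vorotnikov \cite{kroshnin2026}. In practice, lifted solutions are often close to graphs. Bostelmann, Saier and Lellmann \cite{bostelmann2026} report this for optical flow and show, under mild conditions, that the lifted energy is linear on finite mixtures of $C^1$ graphs. There the graphs are given, and our task is to find them.

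\subsubsection{Dynamical Optimal Transport}
For one independent variable, the superposition principle \cite[Theorem~8.2.1]{ambrosio2008} decomposes finite-energy solutions of the continuity equation into curves. Brenier \cite{brenier2003} introduced the equation in several variables, and Lavenant \cite{lavenant2019,lavenant2023} showed by means of the square root that the principle then fails. The closest result to our Theorem~\ref{thm:main}(b) is due to Wang, Zhou and Zhang \cite{wang2026}. For smooth positive conditional measures over a star-shaped domain, they show that a decomposition without excess energy exists exactly if the curvature vanishes. Lifted minimizers are not known to be smooth, and the interesting ones are singular measures.

\subsubsection{Rough Vector Fields}
Without smoothness, a vanishing Lie bracket need not make flows commute; see \cite{colombo2022,bianchini2026} for Sobolev fields with bounded divergence and \cite{alberti2017} for the related problem of foliating normal currents. Our reference measure may be singular and we have no bound on the divergence. We do borrow several ideas. Regularity is obtained by comparing a minimizer with its translates, in the spirit of Evans and Gomes \cite{evans2001}. The quadratic commutator in Lemma~\ref{lem:moll} is of the type used in \cite{constantin1994}, and Lemma~\ref{lem:sep} is a variant of the logarithmic estimate of Crippa and De Lellis \cite{crippa2008}. The final step imitates the classical proof that sets of finite codimension-two measure have zero capacity \cite[Section~4.7]{evans1992}.

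\subsection{Contribution}

Let $\Omega$ be simply connected, $\Gamma$ convex, $\rho$ Lipschitz and semiconcave, and $\eta$ uniformly convex and $C^{1,1}$. For every $s$ and every lifted minimizer that stays away from $\partial\Gamma$, Theorem~\ref{thm:main} gives two answers to the questions of \cite{vogt2020}.

First, the minimizer is a superposition of global minimizers of $F$ of the same energy if and only if its curvature vanishes. The superposition is unique, and its members solve $\nabla u=v(x,u)$. Integrating this equation is the vectorial substitute for thresholding.

Second, the part of the minimizer of dimension less than one is always such a superposition. In particular, for almost every $x$, \emph{every atom of $\mu_x$, however light, is the value of a global minimizer of $F$}. A gap can therefore never be caused by a finitely-valued minimizer of this kind.

If all lifted minimizers stay away from $\partial\Gamma$, exactness becomes equivalent to the equality of two convex optimal values (Corollary~\ref{cor:exact}). Section~\ref{sec:examples} shows that the dimension threshold and the hypotheses on $\Omega$ and $\rho$ cannot be relaxed in the obvious ways. Total variation regularizers and domains of dimension three or more are not covered.

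\section{Decomposing Lifted Minimizers}

\subsection{Preliminaries and Notation}
\label{sec:prelim}

Throughout this section we assume the following, with constants $0<\lambda\le L$.
\begin{itemize}
\item[(A1)] $\Omega\subset\R^2$ is a bounded, simply connected Lipschitz domain, and $\Gamma\subset\R^s$ is compact and convex with nonempty interior.
\item[(A2)] $\rho:\overline\Omega\times\Gamma\to\R$ is Lipschitz, and $\rho-\frac L2|\cdot|^2$ is concave on convex subsets.
\item[(A3)] $\eta:\R^{s\times2}\to\R$ is such that $\eta-\frac\lambda2|\cdot|^2$ is convex and $\eta-\frac L2|\cdot|^2$ is concave.
\end{itemize}
Assumption (A2) allows all $C^2$ data terms and finite minima of them, such as truncated quadratic matching costs of smooth images. No smallness is required.

Matrices carry the Frobenius norm, and $A_1,A_2$ are the columns of $A$. A \emph{test function} over an open set $O\subset\Omega$ is a bounded $C^1$ function on $O\times\R^s$ with bounded gradient that vanishes for $x$ outside a compact subset of $O$. Given $v$, we put $D_i:=\partial_{x_i}+\langle v_i,\nabla_z\rangle$. The continuity equation then reads $\int D_i\varphi\d\mu=0$ for $i=1,2$ and all test functions $\varphi$.

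It is convenient to allow competitors with several velocities at one point. Let $\cO$ be the set of nonnegative measures $\Lambda$ on $\Omega\times\Gamma\times\R^{s\times2}$ whose first marginal is the Lebesgue measure, for which $\int|A|^2\d\Lambda<\infty$, and which satisfy
\begin{equation}
\int D_i^A\varphi\d\Lambda=0,\qquad D_i^A:=\partial_{x_i}+\langle A_i,\nabla_z\rangle,
\label{eq:ce}
\end{equation}
for all $i$ and $\varphi$. Their energy is $\cE(\Lambda):=\int\rho+\eta(A)\d\Lambda$. A pair $(\mu,v)$ is identified with the measure concentrated on $A=v(x,z)$. If $\tilde\mu$ is the $(x,z)$-marginal of $\Lambda\in\cO$ and $w$ is the conditional mean of $A$ given $(x,z)$, then $(\tilde\mu,w)\in\cO$, and Jensen's inequality gives
\begin{equation}
\cE(\Lambda)\ge\cE(\tilde\mu,w)+\frac\lambda2\int|A-w(x,z)|^2\d\Lambda .
\label{eq:jensen}
\end{equation}
Thus $\min\cF=\min_\cO\cE$. These minima and $\min F$ exist by the direct method.

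\begin{defn}
A pair $(\mu,v)\in\cO$ is a \textup{minimizer} if it minimizes $\cE$ on $\cO$. It is a \textup{local minimizer} if it does so among all $\Lambda\in\cO$ that agree with it for $x$ outside a compact subset of $\Omega$. It is \textup{interior} if $\mu$ is concentrated on $\Omega\times\Gamma_0$ for a compact subset $\Gamma_0$ of the interior of $\Gamma$.
\end{defn}

Being interior means that the search range is large enough. For example, let $\eta=\frac\lambda2|\cdot|^2$ and let $\Pi$ be the projection onto a compact convex set $\Gamma_0$ in the interior of $\Gamma$. If $\rho(x,z)>\rho(x,\Pi z)$ for $z\notin\Gamma_0$, then all minimizers are interior. Otherwise, pushing forward by a fine mollification of $\Pi$, which is $1$-Lipschitz, would lower the energy.

\subsection{Curvature and Superposition of Graphs}

\begin{defn}
The \textup{curvature} of a solution $(\mu,v)$ of the continuity equation is the $\R^s$-valued distribution
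$\langle\cR(\mu),\varphi\rangle:=\int v_1D_2\varphi-v_2D_1\varphi\d\mu$, that is,
\begin{equation}
\cR(\mu)=\partial_{x_1}(v_2\mu)-\partial_{x_2}(v_1\mu)+\sum\nolimits_{a=1}^s\partial_{z_a}\big((v_1^av_2-v_2^av_1)\mu\big).
\label{eq:curv}
\end{equation}
We call the solution \textup{flat} if $\cR(\mu)=0$.
\end{defn}

For smooth solutions, $\cR(\mu)=(D_1v_2-D_2v_1)\mu$. For a finite Borel measure $\pi$ on $L^2(O,\R^s)$, we write $|\pi|$ for its mass and $\mu^\pi:=\int\delta_u\d\pi(u)$. A \emph{sheet} over $O$ is a function $u\in W^{1,2}(O,\Gamma)$ with $\nabla u=v(\cdot,u)$ almost everywhere. Our main result is the following.

\begin{thm}\label{thm:main}
Assume \textup{(A1)--(A3)} and let $(\mu,v)$ be an interior local minimizer.
\begin{enumerate}
\item[(a)] One has $\cR(\mu)=R\mu$ for a locally $\mu$-integrable field $R$, and for almost every $x$ one has $\ddiv_z(R(x,\cdot)\mu_x)=0$.
\item[(b)] $(\mu,v)$ is flat if and only if $\mu=\mu^\pi$ for a probability measure $\pi$ on the sheets over $\Omega$. This measure is unique.
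\item[(c)] Whether or not $(\mu,v)$ is flat, $\mu=\mu^\pi+\mu^c$, where $\pi$ is a measure on the sheets over $\Omega$, $\mu^c\ge0$, and for almost every $x$ the measure $\mu^c_x$ vanishes on all Borel sets of Hausdorff dimension less than one.
\item[(d)] If $(\mu,v)$ is a minimizer, then $F(u)=\min F=\min\cF$ for $\pi$-almost every $u$ in \textup{(b)} and \textup{(c)}.
\end{enumerate}
\end{thm}

Conversely, suppose that a minimizer equals $\mu^\pi$ for a probability measure on functions with $F(u)=\min\cF$. Then \eqref{eq:jensen} forces these functions to be sheets. So (b) and (d) characterize the interior minimizers that can be decomposed without loss of energy.

\subsection{Proof of Theorem~\ref{thm:main}}

We first show that minimality controls the oscillation of $v$ on every scale, with weights (Proposition~\ref{prop:spread}). In the flat case, this places all mass over a square on sheets, up to a loss that reflects possible branch points (Proposition~\ref{prop:square}). We then choose a weight concentrated on the lost mass and conclude that there is none.

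Fix an interior local minimizer $(\mu,v)$. A \emph{part} over a connected open set $O\subset\Omega$ is a measure $0\le\nu\le\mu$ on $O\times\Gamma$ such that $(\nu,v)$ solves the continuity equation over $O$. The mass of its slices $\nu_x$ is then a constant, denoted by $|\nu|$. Constants $C_s$ depend only on $s$. Constants $C$ may also depend on the data, on $(\mu,v)$, and on a fixed compact subset of $\Omega$ in which we work. Squares are open and axis-parallel, and $aQ$ is the concentric dilate of $Q$ by the factor $a$.

\subsubsection{A Weighted Oscillation Estimate}
Let $\alpha$ be an even probability density on $\R^2$ that is the square of a smooth function supported in the unit disc. Let $\beta$ be the probability density on $\R^s$ proportional to $(1+|z|^2)^{-(s+4)/2}$. We write $\alpha_t,\beta_r$ for their rescalings, and $\xi\sim\alpha$, $\zeta\sim\beta$ for independent random vectors. We will use that
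\begin{equation}
|\nabla\beta_r|\le \frac{C_s}r\beta_r,\qquad \beta_r(z)\le\Big(1+\frac{|z-z'|}r\Big)^{s+4}\beta_r(z').
\label{eq:beta}
\end{equation}
For $t\ge0$, $r>0$ and a measure $\nu$ dominated by a multiple of $\mu$, define
\[
V_{t,r}(\nu,O):=\inf_w\ \E\int \mathbf 1_O(x+t\xi)\,|v(x,z)-w(x+t\xi,z+r\zeta)|^2\d\nu ,
\]
where $w$ ranges over Borel functions. This quantity is monotone and one-homogeneous in $\nu$. The infimum is attained by a conditional mean that does not depend on $O$, so $V_{t,r}$ is a measure in $O$.

For bounded $f$ on $\Omega\times\Gamma$, we write $Df=g$ if $\int fD_i\varphi\d\mu=-\int g_i\varphi\d\mu$ for all $i$ and $\varphi$. A \emph{weight} is a Borel function $f$ with values in $[0,1]$ that vanishes for $x$ outside a compact subset of $\Omega$ and satisfies $Df=fb$ with
\[
\cI(f):=\int(1+|b|^2)f\d\mu<\infty .
\]

\begin{prop}\label{prop:spread}
For every open $O\Subset\Omega$ there are $C,r_0>0$ such that, for all weights $f$, all $0\le t\le r_0$ and all $0<r\le r_0$,
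\[
V_{t,r}(f\mu,O)\le C\big(t^2+r^3+r^2\cI(f)\big).
\]
\end{prop}
\begin{proof}
We build a competitor in three steps. First we blur $f\mu$ in the range. Let $\tau$ be uniform on $[0,2]$ and independent of $\xi,\zeta$. Let $\Lambda^1$ be the sum of $((1-f)\mu,v)$ and the expected image of $f\mu$ under
\[
(x,z)\mapsto\big(x,\ z+r\tau\zeta,\ v+r(2-\tau)\,\zeta\otimes b\big).
\]
For a test function $\varphi$ put $\bar\varphi(x,z):=\E\varphi(x,z+r\tau\zeta)$. Integration by parts in $\tau$ gives $\bar\varphi-\varphi=\E[r(2-\tau)\langle\zeta,\nabla_z\varphi(x,z+r\tau\zeta)\rangle]$. Therefore
\[
\int D_i^A\varphi\d\Lambda^1=\int D_i\varphi+fD_i(\bar\varphi-\varphi)+fb_i(\bar\varphi-\varphi)\d\mu=0 .
\]

Next we return to $\Gamma$. Mollifying the projection onto $\Gamma$ with a small even kernel yields a smooth $1$-Lipschitz map $P:\R^s\to\Gamma$ that is the identity on $\Gamma_1:=\{\operatorname{dist}(\cdot,\Gamma_0)<c_1\}$ for some $c_1>0$. The image $\Lambda^2$ of $\Lambda^1$ under $(x,z,A)\mapsto(x,P(z),\nabla P(z)A)$ lies in $\cO$ by the chain rule. On the event $2r|\zeta|<c_1$ the map $P$ has no effect. Pairing $\zeta$ with $-\zeta$ and using the semiconcavity of $\rho$ and $\eta$, we see that this event raises the energy by at most $Cr^2\cI(f)$. The complementary event has probability at most $Cr^3$, and on it the old and new integrands are bounded by $C(1+|v|^2+r^2|\zeta|^2|b|^2)$. Hence
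\[
\cE(\Lambda^2)\le\cE(\mu,v)+C(r^3+r^2\cI(f)),\qquad\int|A|^2\d\Lambda^2\le C(1+r^2\cI(f)).
\]

Finally we blur in the domain. Take $\chi\in C_c^\infty(\Omega)$ equal to one on the $2r_0$-neighborhood of $O$. After decreasing $r_0$, the map $\Phi(x):=x+t\chi(x)\xi$ is a diffeomorphism of $\Omega$. Let $\Lambda^3$ be the expected image of $(\det\nabla\Phi)\Lambda^2$ under $(x,z,A)\mapsto(\Phi(x),z,A\nabla\Phi(x)^{-1})$. Its first marginal is the Lebesgue measure, and it satisfies \eqref{eq:ce} because the cofactor matrix of $\nabla\Phi$ is divergence-free. By (A2) and (A3), the function
\[
J(\xi):=(1+t\langle\xi,\nabla\chi\rangle)\big(\rho(\Phi(x),z)+\eta(A\nabla\Phi^{-1})\big)
\]
satisfies $J(\xi)+J(-\xi)-2J(0)\le Ct^2(1+|A|^2)$. With $\Delta:=t^2+r^3+r^2\cI(f)$ we obtain $\cE(\Lambda^3)\le\cE(\mu,v)+C\Delta$.

Nothing has been changed near $\partial\Omega$. Local minimality and \eqref{eq:jensen} thus give $\int|A-w|^2\d\Lambda^3\le C\Delta$ for the conditional mean $w$. Keep only the contribution of $f\mu$ with $\tau\ge1$, $x+t\xi\in O$ and $z+r\tau\zeta\in\Gamma_1$. There the new position is $(x+t\xi,z+r\tau\zeta)$ and $|A-v(x,z)|\le r|\zeta||b|$. Since $\beta_{r\tau}\ge2^{-s}\beta_r$ for $1\le\tau\le2$,
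\[
\E\int\mathbf 1_{O\times\Gamma_1}(x+t\xi,z+r\zeta)\,|v(x,z)-w(x+t\xi,z+r\zeta)|^2f\d\mu\le C\Delta .
\]
Outside $O\times\Gamma_1$ we replace $w$ by zero, which contributes at most $Cr^3\int|v|^2\d\mu$. \qed
\end{proof}

Choosing for $f$ the square of a cutoff function of $x$, we obtain
\begin{equation}
V_{t,r}(\nu,O)\le Cr^2\qquad\text{for all }\nu\le\mu\text{ and }0\le t\le r\le r_0 .
\label{eq:basic}
\end{equation}

\subsubsection{Mollification}
Let $\nu\neq0$ be a part over $O'$ and let $O\Subset O'$. For small $\ve>0$ put
\[
\kappa_\ve(x,z):=\alpha_\ve(x)\beta_\ve(z),\qquad\nu^\ve:=\nu*\kappa_\ve,\qquad v^\ve:=\frac{(v\nu)*\kappa_\ve}{\nu^\ve}.
\]
This is a smooth solution of the continuity equation on $O\times\R^s$, and we write its curvature as $R^\ve\nu^\ve$. We also set $(\nu^0,v^0):=(\nu,v)$. The norm of $L^2(O\times\R^s,\nu^\ve)$ is denoted by $\|\cdot\|$. Distances in the range will be measured in powers of
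\[
\theta:=2^{1/(6s+30)} .
\]

\begin{lem}\label{lem:moll}
For all sufficiently small $\ve>0$, the following hold on $O\times\R^s$.
\begin{enumerate}
\item[(i)] $v^\ve$ is bounded and $|\nabla_zv^\ve|\le\ve^{-(s+5)}$.
\item[(ii)] $\int|\cR(\nu)*\kappa_\ve-R^\ve\nu^\ve|\le C\ve$.
\item[(iii)] For every $j\in\mathbb N$ there is a Borel function $H_j\ge0$ such that
\[
|v^\ve(x,z)-v^\ve(x,z')|\le\theta^{-j}\big(H_j(x,z)+H_j(x,z')\big)\quad\text{if }|z-z'|\le\theta^{-j},
\]
and $\|H_j\|^2\le C_s\,r^{-2}V_{\ve,r}(\nu,O)$ with $r:=\max\{\ve,\theta^{-j}\}$.
\end{enumerate}
Statement \textup{(iii)} also holds for $\ve=0$.
\end{lem}
\begin{proof}
For $y\in O\times\R^s$, let $\sigma(y)^2$ be the variance of $v(p)$ under the probability measure $\kappa_\ve(y-p)\d\nu(p)/\nu^\ve(y)$. Then $\|\sigma\|^2=V_{\ve,\ve}(\nu,O)\le C\ve^2$. With $\tilde v:=v(p)-v^\ve(y)$ we have
\begin{equation}
\nu^\ve(y)\nabla v^\ve(y)=\int\tilde v\otimes\nabla\kappa_\ve(y-p)\d\nu(p),\qquad\text{so}\qquad|\nabla_zv^\ve|\le C_s\frac\sigma\ve .
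\label{eq:grad}
\end{equation}
By the second inequality in \eqref{eq:beta}, the second moment $|v^\ve|^2+\sigma^2$ is at most $C\ve^{-(s+4)}\ve^{-2}/|\nu|$. This gives (i).

By \eqref{eq:curv}, the difference in (ii) equals
\[
\sum\nolimits_a\partial_{z_a}\int(\tilde v_1^a\tilde v_2-\tilde v_2^a\tilde v_1)\,\kappa_\ve(y-p)\d\nu(p).
\]
The terms in which the derivative falls on $\tilde v$ vanish, because $\tilde v$ has mean zero. The remaining ones are bounded by $C_s\sigma^2\nu^\ve/\ve$, which gives (ii).

For (iii), suppose first that $\theta^{-j}\le\ve$. By \eqref{eq:beta}, $\sigma(x,z')\le C_s\sigma(x,z)$ whenever $|z-z'|\le\ve$, so we may take $H_j:=C_s\sigma/\ve$. Now let $r=\theta^{-j}>\ve\ge0$, and let $w$ be optimal for $V_{\ve,r}(\nu,O)$. Put
\[
H_j(x,z)^2:=\frac1{r^2|B_r|}\int_{B_{2r}(z)}|v^\ve(x,z)-w(x,z'')|^2\d z'' .
\]
The two-point inequality follows by averaging over $B_r(z)\subset B_{2r}(z)\cap B_{2r}(z')$. The bound on $\|H_j\|$ follows from Jensen's inequality for the average defining $v^\ve$ and from $\beta_\ve*\mathbf 1_{B_{2r}}\le C_s|B_r|\beta_r$. \qed
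\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(a)]
Take $\nu=\mu$ and a test function $\varphi$ over $O\Subset\Omega$. We have $|R^\ve|\le2|\nabla_xv^\ve|+2|v^\ve||\nabla_zv^\ve|$. By \eqref{eq:grad}, the Cauchy--Schwarz inequality and $\|\sigma\|\le C\ve$,
\[
\Big(\int|\varphi R^\ve|\,\mu^\ve\Big)^2\le C\int\varphi^2\Big(\mu*\frac{\ve^2|\nabla_x\kappa_\ve|^2}{\kappa_\ve}+(|v|^2\mu)*\kappa_\ve\Big).
\]
Both kernels are fixed multiples of approximate identities. With Lemma~\ref{lem:moll}(ii) we get $|\langle\cR(\mu),\varphi\rangle|^2\le C\int\varphi^2(1+|v|^2)\d\mu$. The Riesz representation theorem gives $\cR(\mu)=R\mu$ with $R$ integrable over $O\times\Gamma$.

For smooth $\varphi$, the terms with two $z$-derivatives in $\sum_a\langle\cR^a(\mu),\partial_{z_a}\varphi\rangle$ cancel by symmetry. What remains is $\int D_1\partial_{x_2}\varphi-D_2\partial_{x_1}\varphi\d\mu=0$. Taking $\varphi=\varphi_1(x)\varphi_2(z)$ with $\varphi_2$ in a countable $C^1$-dense set proves the claim on the slices. \qed
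\end{proof}

By \eqref{eq:basic} there is $j_0$ such that $\|H_j\|\le C$ for all $j\ge j_0$ and all small $\ve\ge0$. Consequently,
\begin{equation}
H_{j,J}:=\max_{j\le i<j+J}H_i\qquad\text{satisfies}\qquad\|H_{j,J}\|\le C\sqrt J\quad(j\ge j_0).
\label{eq:max}
\end{equation}
A \emph{trajectory} over a polygonal path $x(\cdot)$ in $O$ is an absolutely continuous solution of $\dot z=v^\ve(x,z)\dot x$. Put $c:=1-1/\theta$.

\begin{lem}\label{lem:sep}
Let $z,z'$ be trajectories over the same path. If their distance is at most $\theta^{-j-J}$ at the start and at least $\theta^{-j}$ at the end, then
\[
\int\big(H_{j,J}(x,z)+H_{j,J}(x,z')\big)\,|\mathrm dx|\ge cJ .
\]
\end{lem}
\begin{proof}
There are disjoint open time intervals, one for each $j\le i<j+J$, during which the distance rises from $\theta^{-i-1}$ to $\theta^{-i}$ and stays between these values. By Lemma~\ref{lem:moll}(iii), each interval contributes at least $c$. \qed
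\end{proof}

\subsubsection{Sheets over a Square}
We average the oscillation over many scales:
\[
\cV_T(\nu,O):=\frac1T\sum_{j=T}^{5T}\theta^{2j}\,V_{\theta^{-6T},\theta^{-j}}(\nu,O),\qquad\cV(\nu,O):=\liminf_{T\to\infty}\cV_T(\nu,O).
\]
Again $\cV$ is monotone and one-homogeneous in $\nu$. Proposition~\ref{prop:spread} and the additivity of $V_{t,r}$ give
\begin{equation}
\cV(f\mu,O)\le C\,\cI(f),\qquad\sum\nolimits_i\cV(\nu,O_i)\le M\,\cV(\nu,O)
\label{eq:V}
\end{equation}
for every weight $f$ and finitely many sets $O_i\subset O$ that overlap at most $M$ times.

\begin{prop}\label{prop:square}
Let $Q$ be a square with $3Q\Subset\Omega$ and let $\nu$ be a flat part over $3Q$. Then there is a measure $\pi$ on the sheets over $Q$ with $\mu^\pi\le\nu$ and
\[
|\pi|\ge|\nu|-C_s\cV(\nu,2Q).
\]
\end{prop}
\begin{proof}
Assume $\nu\ne0$. For large $T$, apply Lemma~\ref{lem:moll} with $O=2Q$ and $\ve=\theta^{-6T}$. By the choice of $\theta$ and by flatness,
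\begin{equation}
|\nabla_zv^\ve|\le2^T,\qquad\int|R^\ve|\,\nu^\ve\le C\theta^{-6T},\qquad\frac1T\sum_{j=T}^{5T}\|H_j\|^2\le C_s\cV_T(\nu,2Q).
\label{eq:input}
\end{equation}
Trajectories over polygonal paths exist and are unique. By the continuity equation, a trajectory started with distribution $\nu^\ve_x$ has distribution $\nu^\ve_{x'}$ at every point $x'$ of its path. We use this fact throughout.

Fix $k\le T$ so large that all squares of side $2^{-k}$ meeting $Q$ have closure in $2Q$. Let $\omega$ be uniform in $[0,1]^2$. The cells of the grid $\omega+2^{-k}\mathbb Z^2$ that meet $Q$ form a rectangle. For $n\ge k$, let $\cG_n$ be its subdivision into squares of side $2^{-n}$, and let $x_S$ be the lower left corner of $S$. For $g\ge0$,
\begin{equation}
\E_\omega\sum_{e\text{ edge of }\cG_n}\int_eg\le2^{n+1}\int_{2Q}g,\qquad\E_\omega\sum_{S\in\cG_n}4^{-n}g(x_S)\le\int_{2Q}g .
\label{eq:avg}
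\end{equation}
Transport a point $z$ from $x_S$ to the opposite corner of $S$ along the paths ``up, right'' and ``right, up''. Let $d_S(z)$ be the distance between the two results. For an integer $l\in[T,2T)$ to be chosen, define
\[
a_n:=\E_\omega\sum_{S\in\cG_n}\int\min\{1,\theta^{l+2n}d_S(z)\}\d\nu^\ve_{x_S}(z),\qquad k\le n\le T .
\]

\emph{Step 1: the finest level.} Let $S\in\cG_T$. For $x\in S$, let $y(x)$ arise from $z$ by transport first to the right and then up. The error $E:=\partial_{x_1}y-v_1^\ve(x,y)$ vanishes on the bottom edge and satisfies $\partial_{x_2}E=\nabla_zv_2^\ve(x,y)E+R^\ve(x,y)$. Gronwall's inequality, applied vertically and then along the top edge, gives $d_S(z)\le9\int_S|R^\ve(x,y(x))|\d x$. By \eqref{eq:input},
\[
a_T\le9\,\theta^{4T}\int|R^\ve|\,\nu^\ve\le C\theta^{-2T}.
\]

\emph{Step 2: passing to coarser levels.} Let $S\in\cG_n$ with $n<T$. Writing $\mathsf U$ and $\mathsf R$ for steps of length $2^{-n-1}$, we connect its two boundary paths by
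\[
\mathsf{UURR}\to\mathsf{URUR}\to\mathsf{RUUR}\to\mathsf{RURU}\to\mathsf{RRUU}.
\]
Each of the four moves crosses a different child $S'$ of $S$. At the upper right corner of $S'$, the trajectories before and after the move have a distance $d_0$, which is a value of $d_{S'}$. They then follow a common path of at most two edges and end at a distance $d_1$. The sum of the four numbers $d_1$ bounds $d_S(z)$.

Let $X_j$ be the event that $d_0\le\theta^{-j-1}$ and $d_1\ge\theta^{-j}$. Then
\begin{equation}
\min\{1,\theta^jd_1\}\le\min\{1,\theta^{j+2}d_0\}+\sum_{i\ge0}\theta^{1-i}\mathbf 1_{X_{j+i}} .
\label{eq:step}
\end{equation}
Indeed, if $d_1>0$, let $i\ge0$ be minimal with $d_1\ge\theta^{-j-i}$. The left side is at most $\min\{1,\theta^{1-i}\}$, and either $X_{j+i}$ occurs or $\theta^{j+2}d_0>\theta^{1-i}$.

On $X_j$, Lemma~\ref{lem:sep} applies with $J=1$. The common path has length at most $2^{-n}$, so values $H_j\le c2^{n-2}$ contribute at most $c/2$ to the integral in that lemma. Each edge of $\cG_{n+1}$ is used by at most eight moves. By Markov's inequality and \eqref{eq:avg}, the measure of $X_j$, summed over all moves of level $n$ and averaged over $\omega$, is at most $C_sN_{n,j}$, where
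\[
N_{n,j}:=2^n\int_{\{H_j>c2^{n-2}\}}H_j\,\nu^\ve,\qquad\sum_nN_{n,j}\le\frac8c\|H_j\|^2 .
\]
The last inequality comes from summing a geometric series under the integral. Using \eqref{eq:step} with $j=l+2n$ and summing over $n$, we obtain
\[
a_k\le a_T+C_s\sum_{i\ge0}\theta^{-i}\sum_{n=k}^{T-1}N_{n,\,l+2n+i}.
\]
Now average over the $T$ values of $l$. For fixed $i$, the pairs $(n,l+2n+i)$ are distinct, so the average of the inner sum is at most $\frac{C_s}T\sum_{j=T+i}^{4T+i}\|H_j\|^2$. We bound this by \eqref{eq:input} if $i\le T$, and by $C$ if $i>T$. Hence, for some $l$,
\begin{equation}
a_k\le C_s\cV_T(\nu,2Q)+C\theta^{-T}.
\label{eq:ak}
\end{equation}

\emph{Step 3: values on the grid.} Let $\mathbb P$ be the measure of mass $|\nu|$ obtained by drawing $\omega$ and then a point from the slice of $\nu^\ve$ at the lower left corner of the rectangle. Transport this point up the left side, and from there to the right along all horizontal lines of $\cG_k$. This defines a value $Z(x)$ at each vertex. Let $G_0$ be the event that $d_S(Z(x_S))<\theta^{-T}$ for all $S\in\cG_k$. Then $\mathbb P(G_0)\ge|\nu|-a_k$.

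For an edge $e$, let $Z_e$ be the trajectory starting from the value of $Z$ at its left or lower endpoint. Its distance from $Z$ at the other endpoint is the \emph{mismatch} of $e$. Mismatches vanish on horizontal edges and on the left side. The mismatch on the right edge of $S$ is at most $d_S(Z(x_S))$ plus the final distance of two trajectories over the top edge, whose initial distance is the mismatch on the left edge. By Lemma~\ref{lem:sep}, \eqref{eq:max} and \eqref{eq:avg}, the event that some such pair separates from distance $\theta^{-j-J}$ to $\theta^{-j}$ has measure at most $C2^kJ^{-1/2}$, uniformly in $T$ and $j\ge j_0$. By induction over the columns, all mismatches tend to zero in measure on $G_0$ as $T\to\infty$ with $k$ fixed.

Put $h:=2^{-k}$ and let $G$ be the event that all mismatches are at most $h^2$. By \eqref{eq:ak} we can choose $T=T(k)\ge k$ such that
\[
\mathbb P(G)\ge|\nu|-C_s\cV(\nu,2Q)-1/k .
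\]

\emph{Step 4: the limit.} On $G$, let $u$ be the piecewise bilinear interpolant of $Z$. Let $\pi_k$ be the image of $\mathbb P|_G$ under $u|_Q$. For $S\in\cG_k$ put
\[
M_S:=h+\sum_{e\subset\partial S}\frac1h\int_e|v^\ve(\cdot,Z_e)|,\qquad\text{so that}\qquad\int\sum_Sh^2M_S^2\d\mathbb P\le C
\]
by \eqref{eq:avg} and $\|v^\ve\|^2\le\int|v|^2\d\nu$. On $S$, the derivative $\partial_{x_i}u$ is a convex combination of two difference quotients along edges. Each differs by at most $h$ from the mean of $v_i^\ve(\cdot,Z_e)$ over its edge. Thus $|\nabla u|\le2M_S$ on $S$, and $|u(x)-Z_e(x')|\le ChM_S$ for $x\in S$ and $x'\in e\subset\partial S$.

The measures $\nu^\ve$ have bounded second moments, so $\int\|u\|_{W^{1,2}(Q)}^2\d\pi_k\le C$. Let $g$ and $\varphi\ge0$ be bounded Lipschitz functions, with $\varphi$ supported over $Q$. The same observations and \eqref{eq:avg} yield
\begin{align*}
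\iint_Q\varphi(x,u)\d x\d\pi_k&\le\int\varphi\,\nu^\ve+C_\varphi h,\\
\iint_Q|\nabla u-g(x,u)|\d x\d\pi_k&\le C\int_{2Q\times\R^s}|v^\ve-g|\,\nu^\ve+C_gh\\
&\le C\int|v-g|\d\nu+C_g(h+\ve).
\end{align*}
By the theorems of Rellich and Prokhorov, a subsequence of $(\pi_k)$ converges narrowly on $L^2(Q,\R^s)$. The limit $\pi$ is concentrated on $W^{1,2}$ and has the required mass. The first inequality gives $\mu^\pi\le\nu$. The second passes to the limit by lower semicontinuity, and together with $\mu^\pi\le\nu$ it implies
\[
\iint_Q|\nabla u-v(x,u)|\d x\d\pi\le(C+1)\int|v-g|\d\nu .
\]
Letting $g\to v$ in $L^1_\nu$ shows that $\pi$ is concentrated on sheets. \qed
\end{proof}

\subsubsection{Gluing Sheets}
For a connected open set $O\subset\Omega$, let $\cS(O)$ be the set of measures $\pi$ on the sheets over $O$ with $\mu^\pi\le\mu$. Each such $\mu^\pi$ is a part by the chain rule. It is flat, because $\int\partial_{x_1}u\,\partial_{x_2}\psi-\partial_{x_2}u\,\partial_{x_1}\psi\d x=0$ for the compactly supported $W^{1,2}$ function $\psi=\varphi(\cdot,u)$. This proves the ``if'' direction of (b).

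\begin{lem}\label{lem:cross}
If $\pi,\pi'\in\cS(O)$ are mutually singular, then so are $\mu^\pi$ and $\mu^{\pi'}$.
\end{lem}
\begin{proof}
We use precise representatives of Sobolev functions. Disintegrate $\mathrm dx\otimes\pi$ and $\mathrm dx\otimes\pi'$ with respect to $(x,u)\mapsto(x,u(x))$, and integrate the product of the two kernels against the minimum $\mu^\pi\wedge\mu^{\pi'}$. This gives a measure $\gamma$ on triples $(x,u,u')$ with $u(x)=u'(x)$. Its marginals in $(x,u)$ and $(x,u')$ are dominated by $\mathrm dx\otimes\pi$ and $\mathrm dx\otimes\pi'$.

Fix $O_1\Subset O$ and a polygonal path $\ell$ from $0$ to a point $e\in\R^2$. For $\gamma$-almost every triple with $x+\ell\subset O_1$, both $u$ and $u'$ restrict to trajectories over $x+\ell$, with $\ve=0$. At each time, their distributions are dominated by $\mu$. By Lemma~\ref{lem:sep} and \eqref{eq:max}, the set of such triples with $|u-u'|(x+e)\ge\theta^{-j}$ has measure at most $C_\ell J^{-1/2}$ for every $J$ and $j\ge j_0$. Hence it is null.

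Since $O$ is connected, countably many choices of $\ell$ and $O_1$ cover all $x\in O$ with $x+e\in O$. By Fubini's theorem in $e$, we get $u=u'$ in $L^2(O)$ for $\gamma$-almost every triple. As $\pi$ and $\pi'$ are mutually singular, $\gamma=0$. \qed
\end{proof}

By the Hahn decomposition, the maximum of $\pi,\pi'\in\cS(O)$ is a sum of mutually singular restrictions of $\pi$ and $\pi'$. By Lemma~\ref{lem:cross}, it again lies in $\cS(O)$. All masses are at most one, so the limit of an increasing sequence whose masses approach the supremum is a \emph{greatest} element $\pi_O$ of $\cS(O)$. This proves uniqueness in (b). We describe what is left over by
\[
m(O):=1-|\pi_O|,\qquad f_O\,\mu:=\mu-\mu^{\pi_O}\quad\text{over }O .
\]
Then $f_O\mu$ is a part with $|f_O\mu|=m(O)$. Restricting sheets shows that $m(O')\le m(O)$ and $f_{O'}\le f_O$ over any connected open $O'\subset O$.

\begin{lem}\label{lem:glue}
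If $O_1$, $O_2$ and $O_1\cap O_2\neq\emptyset$ are connected open subsets of $\Omega$, then $m(O_1\cup O_2)\le m(O_1)+m(O_2)$.
\end{lem}
\begin{proof}
The images of $\pi_{O_1}$ and $\pi_{O_2}$ under restriction to $O_1\cap O_2$ are both dominated by $\pi_{O_1\cap O_2}$, which has mass at most one. So their minimum has mass at least $1-m(O_1)-m(O_2)$. Draw a sheet from this minimum and extend it to $O_1$ and to $O_2$, using the disintegrations of $\pi_{O_1}$ and $\pi_{O_2}$ with respect to restriction. The result is an element of $\cS(O_1\cup O_2)$ of the same mass. \qed
\end{proof}

\subsubsection{Absence of Branching}
We now use a weight that depends on $z$.

\begin{proof}[of Theorem~\ref{thm:main}(b)]
Let $\mu$ be flat. Fix a square $B$ and an open set $O$ with $B\Subset O\Subset\Omega$. Let $\cQ_n$ be the set of dyadic squares of side $2^{-n}$ that meet $B$, where $n$ is so large that $30Q\subset O$ for all of them. Proposition~\ref{prop:square} with $\nu=\mu$, together with \eqref{eq:V} and \eqref{eq:basic}, gives
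\begin{equation}
\sum_{Q\in\cQ_n}m(10Q)\le C_s\sum_{Q\in\cQ_n}\cV(\mu,20Q)\le C .
\label{eq:finite}
\end{equation}
Choose $\chi_Q\in C_c^\infty(10Q,[0,1])$ with $\chi_Q=1$ on $9Q$ and $|\nabla\chi_Q|\le C2^n$. Put $g_n:=\sum_{Q\in\cQ_n}\chi_Qf_{10Q}$. Since $f_{10Q}\mu$ is a part, $Dg_n=\sum_Qf_{10Q}\nabla\chi_Q$. By bounded overlap and \eqref{eq:finite},
\[
g_n\le C,\qquad|Dg_n|\le C2^n,\qquad\int g_n\d\mu\le C4^{-n},\qquad\int|Dg_n|\d\mu\le C2^{-n}.
\]
In particular, $\int|Dg_n||Dg_{n'}|\d\mu\le C2^{-|n-n'|}$. For large $N$, the average $g:=\frac1N\sum_{n=N+1}^{2N}g_n$ therefore satisfies $\int g+|Dg|^2\d\mu\le C/N$.

Let $\chi\in C_c^\infty(\Omega,[0,1])$ equal one on $O$, and define
\[
f:=c_0\,\chi^2\,(N^{-1/2}+g),
\]
where $c_0>0$ is independent of $N$ and ensures $f\le1$. Then $f$ is a weight with
\[
\cI(f)\le C\int N^{-1/2}+g+N^{1/2}|Dg|^2\d\mu\le CN^{-1/2}.
\]

Let $Q\in\cQ_{2N}$. For $N<n\le2N$, its ancestor $Q'\in\cQ_n$ satisfies $9Q\subset9Q'$, so $f_{9Q}\le f_{10Q'}\le g_n$ over $9Q$. Hence $f_{9Q}\le f/c_0$ there. The part $f_{9Q}\mu$ is flat, being a difference of flat parts. Apply Proposition~\ref{prop:square} to it on the square $3Q$, and add the resulting sheets to the restrictions of those in $\pi_{9Q}$. This gives
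\[
m(3Q)\le C_s\cV(f_{9Q}\mu,6Q)\le C\cV(f\mu,6Q).
\]
We apply Lemma~\ref{lem:glue} first along each row of squares $3Q$ and then to the rows. With \eqref{eq:V} we find
\[
m(B)\le\sum_{Q\in\cQ_{2N}}m(3Q)\le C\cV(f\mu,O)\le CN^{-1/2}.
\]
Thus $m(B)=0$ for every square $B\Subset\Omega$.

As $\Omega$ is simply connected, there is a homeomorphism $\Psi:\R^2\to\Omega$. Let $B_i:=(-i,i)^2$. For all sufficiently small dyadic squares $Q$ meeting $B_i$, the set $\Psi(3Q)$ lies in a square compactly contained in $\Omega$. Gluing these sets in the same order gives $m(\Psi(B_i))=0$. The probability measures $\pi_{\Psi(B_i)}$ are consistent under restriction, since they are greatest elements. Their projective limit $\pi$ on $L^2(\Omega,\Gamma)$ satisfies $\mu^\pi=\mu$. It is concentrated on sheets over $\Omega$ because $\iint|\nabla u|^2\d x\d\pi=\int|v|^2\d\mu<\infty$. \qed
\end{proof}

\subsubsection{The Low-Dimensional Part}
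It remains to show that the mass of local dimension less than one forms a flat part.

\begin{proof}[of Theorem~\ref{thm:main}(c) and (d)]
For $r=2^{-n}$ put $\bar\mu_r(x,z):=(\mu_x*\beta_r)(z)$ and
\[
q_n:=\frac{\log(r^s\bar\mu_r)}{\log r},\qquad q:=\liminf_{n\to\infty}q_n .
\]
The functions $q_n$ are uniformly bounded on $\Omega\times\Gamma$. Up to constants, $r^s\bar\mu_r(x,z)$ lies between $\mu_x(B_r(z))$ and $\sum_{i\ge0}2^{-4i}\mu_x(B_{2^ir}(z))$. Hence $q(x,z)<1$ if and only if the lower local dimension $\liminf_{r\to0}\log\mu_x(B_r(z))/\log r$ is less than one. Put
\[
\nu:=\mathbf 1_{\{q<1\}}\mu,\qquad\mu^c:=\mu-\nu .
\]
A set on which the lower local dimension is at most $a$ has Hausdorff dimension at most $a$. A Borel set of positive measure on which it is at least one has dimension at least one \cite[Proposition~2.3]{falconer1997}. So $\nu_x$ is concentrated on an $\mathcal H^1$-null set, and $\mu^c$ has the property stated in (c).

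We claim that $\nu$ is a part. By the continuity equation, $x\mapsto\bar\mu_r(x,\cdot)$ belongs to $W^{1,2}(\Omega,C^1(\Gamma))$, and
\[
D_i\bar\mu_r(x,z)=\int\langle\nabla\beta_r(z-z'),\,v_i(x,z)-v_i(x,z')\rangle\d\mu_x(z').
\]
Let $\E_{x,y}$ denote the mean over $z'$ with respect to $\beta_r(y-z')\d\mu_x(z')/\bar\mu_r(x,y)$. By \eqref{eq:beta}, these probability measures are comparable for $y\in B_r(z)$, and therefore
\[
|D\log\bar\mu_r|^2(x,z)\le\frac{C_s}{r^2}\int\E_{x,y}|v(x,z)-v(x,z')|^2\,\beta_r(y-z)\d y .
\]
For $O\Subset\Omega$, the $\mu$-integral of the right side over $O\times\Gamma$ is $2C_sr^{-2}V_{0,r}(\mu,O)$. By \eqref{eq:basic}, $\int_{O\times\Gamma}|Dq_n|^2\d\mu\le C/n^2$ for large $n$.

By mollification in $x$, we may test the continuity equation with a test function $\varphi$ over $O$ multiplied by a smooth function of finitely many $q_n$. Approximating the minimum by smooth $1$-Lipschitz functions, we obtain for $\Theta\in C^1(\R)$
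\[
\Big|\int\Theta\Big(\min_{K\le n\le K'}q_n\Big)D_i\varphi\d\mu\Big|\le C_{\Theta,\varphi}\Big(\sum_{n\ge K}n^{-2}\Big)^{1/2}.
\]
Let $K'\to\infty$, then $K\to\infty$, and finally let $\Theta$ tend boundedly and pointwise to $\mathbf 1_{(-\infty,1)}$. This proves the claim.

If $\nu=0$, take $\pi=0$. Otherwise $(\nu/|\nu|,v)$ is an interior local minimizer, because any competitor $\Lambda$ for it yields the competitor $|\nu|\Lambda+(\mu^c,v)$ for $(\mu,v)$. By (a), almost every slice of its curvature is a finite divergence-free vector measure $b$, concentrated on an $\mathcal H^1$-null set.

It is well known that this forces $b=0$, and we recall why. For $\varphi\in C_c^1(\R^s)$ and $\psi\in C_c^1(\R)$ one has $\int\psi'(z_a)\varphi\d b_a=-\int\psi(z_a)\langle\nabla\varphi,\mathrm db\rangle$. So the image of $\varphi b_a$ under $z\mapsto z_a$ has a measure as its derivative and is absolutely continuous. A compact $\mathcal H^1$-null set has Lebesgue-null projections. Since $\varphi$ is arbitrary, $|b_a|$ vanishes on every such set. Thus $\nu$ is flat, and (b) applied to $\nu/|\nu|$ proves (c).

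For (d), let $(\mu,v)$ be a minimizer and let $\pi\in\cS(\Omega)$. As $\mu-\mu^\pi$ is a part,
\[
\min\cF=\int F\d\pi+\cE(\mu-\mu^\pi,v)\ge\int F\d\pi+(1-|\pi|)\min\cF .
\]
Since $F\ge\min F\ge\min\cF$, equality must hold $\pi$-almost everywhere. \qed
\end{proof}

\subsection{Connections to Other Liftings and to Harmonic Mappings}

\subsubsection{Scalar Ranges}
For $s=1$, a compactly supported divergence-free measure vanishes. By Theorem~\ref{thm:main}(a), every interior minimizer is flat and hence a superposition of global minimizers. Under our assumptions, this recovers the conclusion of the scalar thresholding theorem without using the order of $\R$. What matters is that a line carries no circulation.

\subsubsection{Liftings Based on Currents}
Each $\Lambda\in\cO$ defines a $2$-current by integrating forms against the planes spanned by the graph of $A$. This current has no boundary over $\Omega$ exactly if, in addition to \eqref{eq:ce},
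\begin{equation}
\int A_1D_2^A\varphi-A_2D_1^A\varphi\d\Lambda=0\qquad\text{for all test functions }\varphi .
\label{eq:minors}
\end{equation}
Let $\cO_2$ be the set of these $\Lambda$. Minimizing $\cE$ over $\cO_2$ is a linear program in the spirit of \cite{mollenhoff2019}, and
\[
\min\cF\le\inf\nolimits_{\cO_2}\cE\le\min F .
\]
It turns out that equality on the left forces equality on the right.

\begin{cor}\label{cor:exact}
Assume \textup{(A1)--(A3)} and that all minimizers are interior. Then the following are equivalent.
\begin{enumerate}
\item[(i)] The lifting is exact.
\item[(ii)] Some minimizer is flat.
\item[(iii)] For some minimizer and a non-null set of points $x$, the measure $\mu_x$ gives positive mass to a Borel set of dimension less than one.
\item[(iv)] $\min\cF=\inf_{\cO_2}\cE$.
\end{enumerate}
\end{cor}
\begin{proof}
If (i) holds, the graph of a minimizer of $F$ verifies (ii)--(iv). Each of (ii) and (iii) implies (i) by Theorem~\ref{thm:main}.

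Assume (iv) and take $\Lambda_n\in\cO_2$ with $\cE(\Lambda_n)\to\min\cF$. The second moments are bounded, so a subsequence converges narrowly to some $\Lambda\in\cO$. By lower semicontinuity, $\cE(\Lambda)=\min\cF$. Hence $\int\eta\d\Lambda_n\to\int\eta\d\Lambda$, and by (A3) the function $|A|^2$ is uniformly integrable. The quadratic constraint \eqref{eq:minors} therefore passes to the limit. By \eqref{eq:jensen}, $\Lambda$ is a pair $(\mu,v)$, and \eqref{eq:minors} says that it is flat. \qed
\end{proof}

\subsubsection{Harmonic Mappings}
Consider a harmonic mapping in the sense of \cite{brenier2003,lavenant2019} with values in the probability measures on a compact convex set $\Gamma_0$. Projecting onto $\Gamma_0$ does not increase the Dirichlet energy. So the mapping is an interior local minimizer for $\rho=0$, $\eta=\frac12|\cdot|^2$ and a large ball $\Gamma$. On domains as in (A1), Theorem~\ref{thm:main} shows that the superposition principle holds for such a mapping exactly if it is flat, and always if its values are purely atomic. In particular, a finitely-valued map with nontrivial monodromy is never harmonic on a disc.

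\section{Examples and Sharpness}
\label{sec:examples}

The examples are calibrated versions of the elliptic families and the square root from \cite{lavenant2019}; see also \cite{korda2022}. Let $s=2$, let $\Gamma$ be the closed disc of radius $3$, and let $\eta=\frac12|\cdot|^2$. Suppose that $\phi=(\phi_1,\phi_2)$ satisfies $\sum_i\int D_i^A\phi_i\d\Lambda=0$ for all $\Lambda\in\cO$, and let $W\ge0$. For
\[
\rho:=\ddiv_x\phi+\tfrac12|\nabla_z\phi|^2+W
\]
we then have
\begin{equation}
\cE(\Lambda)=\int\tfrac12\sum\nolimits_i|A_i-\nabla_z\phi_i|^2+W\d\Lambda\ge0 .
\label{eq:cal}
\end{equation}

\subsection{Dimension One Is Attained}

Let $\Omega$ be the unit disc and let $\chi\in C_c^\infty(\Omega,[0,1])$ equal one near the origin. Put
\[
\Sigma(x):=I+\frac{\chi(x)}4\begin{pmatrix}x_1&x_2\\x_2&-x_1\end{pmatrix},
\]
and let $S_i$ be the symmetric solution of $\partial_{x_i}\Sigma=S_i\Sigma+\Sigma S_i$. Choose $\phi_i:=\frac12\langle z,S_iz\rangle$, which has compact support in $x$, and $W:=(\langle z,\Sigma^{-1}z\rangle-1)^2$. Then $\rho$ is smooth.

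Let $\mu_x$ be the image of the uniform distribution on the unit circle under $\Sigma(x)^{1/2}$, and let $v_i:=S_iz$. The flow of $v_i$ from $x$ to $x'$ is a linear map $X$ with $X\Sigma(x)X^\top=\Sigma(x')$, so it carries $\mu_x$ to $\mu_{x'}$. Thus $(\mu,v)\in\cO$. By \eqref{eq:cal}, $\min\cF=0$, and all minimizers are concentrated on the ellipses $W=0$.

A function with $F(u)=0$ would solve $\partial_{x_i}u=S_iu$ and vanish nowhere. It would be smooth and satisfy
\[
Mu=0,\qquad M:=\partial_{x_1}S_2-\partial_{x_2}S_1+S_2S_1-S_1S_2 .
\]
The symmetry of the second derivatives of $\Sigma$ gives $M\Sigma+\Sigma M^\top=0$. So $M(0)$ is antisymmetric and equals $S_2S_1-S_1S_2$ at the origin. This matrix is nonzero and hence invertible, a contradiction. Therefore $\min F>0$, although the slices of $\mu$ are smooth curves. In Theorem~\ref{thm:main}(c), ``less than one'' cannot be replaced by ``at most one''.

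\subsection{Semiconcavity and Simple Connectedness Are Needed}

Identify $\R^2$ with $\mathbb C$, write $x=\varrho e^{i\vartheta}$, and let $e_\varrho,e_\vartheta$ be the polar frame on the unit disc. Let $a(\varrho)\in(0,1]$ be smooth for $\varrho>0$, equal to $e^{-1/\varrho}$ near zero and to one for $\varrho\ge\frac12$. With $\psi\in C_c^\infty(\mathbb C)$ equal to one on $|z|\le2$, put
\[
\phi:=\psi\Big(\frac za\Big)\Big(\frac{a'}{2a}|z|^2\,e_\varrho+\frac{\operatorname{Im}(z^2e^{-i\vartheta})}{4\varrho}\,e_\vartheta\Big),\qquad W:=|z^2-a^2e^{i\vartheta}|^2 .
\]
The field $\phi$ extends by zero to a $C^1$ field across $x=0$. It is tangential for $\varrho\ge\frac12$, so radial cutoffs show that \eqref{eq:cal} applies.

The function $W$ is smooth, and $\rho_0:=\rho-W$ satisfies $|\nabla\rho_0|\le Ce^{-1/(2\varrho)}$ and $|\nabla^2\rho_0|\le C\varrho^{-C}$. For two points at a small distance $\delta$, use the first bound if both have $\varrho\le1/(2\log\frac1\delta)$, and the second otherwise. This shows that $\nabla\rho$ has modulus of continuity $C\delta\log^C\frac1\delta$. In particular, $\rho\in C^{1,\gamma}$ for every $\gamma<1$.

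The two branches $\pm w$ of $w:=ae^{i\vartheta/2}$ solve $\partial_{x_i}u=\nabla_z\phi_i(x,u)$. Cutting off at the origin shows that $\mu_x:=\frac12(\delta_w+\delta_{-w})$ solves the continuity equation and is flat. By \eqref{eq:cal} it is an interior minimizer with energy zero. A function with $F(u)=0$ would be a continuous square root of $a^2e^{i\vartheta}$, so $\min F>0$. Hence Theorem~\ref{thm:main}(b) and (c) fail if semiconcavity is replaced by $C^{1,\gamma}$ regularity.

On the annulus $\frac12<\varrho<1$, the same data term is smooth and the same argument applies. So simple connectedness cannot be dropped either.

\section{Conclusion}

For interior minimizers under (A1)--(A3), the questions of \cite{vogt2020} have a definite answer. A lifted minimizer decomposes into global minimizers of the same energy exactly if it is flat, and its mass of dimension less than one always decomposes. A gap requires that mass circulates within slices of dimension at least one.

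Several cases remain open. Proposition~\ref{prop:spread} does not use that the domain is planar, but the summation over squares in Proposition~\ref{prop:square} does, and we do not know whether the theorem extends to higher-dimensional domains. The proof also depends on uniform convexity and on room for blurring inside $\Gamma$, so it says nothing about total variation or active range constraints. Finally, a quantitative version for approximate minimizers would be needed to apply the result to discretized problems.

\begin{thebibliography}{99}

\bibitem{alberti2003} Alberti, G., Bouchitt\'e, G., Dal Maso, G.: The calibration method for the Mumford--Shah functional and free-discontinuity problems. Calc. Var. Partial Differential Equations \textbf{16}, 299--333 (2003)

\bibitem{alberti2017} Alberti, G., Massaccesi, A.: On some geometric properties of currents and Frobenius theorem. arXiv:1705.09938 (2017)

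\bibitem{ambrosio2008} Ambrosio, L., Gigli, N., Savar\'e, G.: Gradient Flows in Metric Spaces and in the Space of Probability Measures, 2nd edn. Birkh\"auser (2008)

\bibitem{bianchini2026} Bianchini, S., Talamini, L.: Rough vector fields with vanishing Lie brackets. arXiv:2611.24175 (2026)

\bibitem{bostelmann2026} Bostelmann, J., Saier, S., Lellmann, J.: Young measures for sublabel-accurate lifting methods beyond TV regularization. arXiv:2612.34592 (2026)

\bibitem{brenier2003} Brenier, Y.: Extended Monge--Kantorovich theory. In: Optimal Transportation and Applications. Lecture Notes in Mathematics, vol.~1813, pp. 91--121. Springer (2003)

\bibitem{colombo2022} Colombo, M., Tione, R.: On the commutativity of flows of rough vector fields. arXiv:2011.08133 (2020)

\bibitem{constantin1994} Constantin, P., E, W., Titi, E.S.: Onsager's conjecture on the energy conservation for solutions of Euler's equation. Comm. Math. Phys. \textbf{165}, 207--209 (1994)

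\bibitem{crippa2008} Crippa, G., De Lellis, C.: Estimates and regularity results for the DiPerna--Lions flow. J. Reine Angew. Math. \textbf{616}, 15--46 (2008)

\bibitem{evans1992} Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press (1992)

\bibitem{evans2001} Evans, L.C., Gomes, D.: Effective Hamiltonians and averaging for Hamiltonian dynamics I. Arch. Ration. Mech. Anal. \textbf{157}, 1--33 (2001)

\bibitem{falconer1997} Falconer, K.: Techniques in Fractal Geometry. Wiley (1997)

\bibitem{fantuzzi2022} Fantuzzi, G., Tobasco, I.: Sharpness and non-sharpness of occupation measure bounds for integral variational problems. arXiv:2207.13570 (2022)

\bibitem{henrion2023} Henrion, D., Korda, M., Kru\v{z}\'ik, M., R\'ios-Zertuche, R.: Occupation measure relaxations in variational problems: the role of convexity. arXiv:2303.02434 (2023)

\bibitem{korda2022} Korda, M., R\'ios-Zertuche, R.: The gap between a variational problem and its occupation measure relaxation. arXiv:2205.14132 (2022)

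\bibitem{kroshnin2026} Kroshnin, A., Lavenant, H., Vorotnikov, D.: Semilinear Neumann boundary value problems for measure-valued maps. arXiv:2609.31353 (2026)

\bibitem{lavenant2019} Lavenant, H.: Harmonic mappings valued in the Wasserstein space. J. Funct. Anal. \textbf{277}, 688--785 (2019)

\bibitem{lavenant2023} Lavenant, H.: Lifting functionals defined on maps to measure-valued maps via optimal transport. arXiv:2309.02260 (2023)

\bibitem{mollenhoff2019} M\"ollenhoff, T., Cremers, D.: Lifting vectorial variational problems: a natural formulation based on geometric measure theory and discrete exterior calculus. In: Proc. CVPR (2019)

\bibitem{pock2010} Pock, T., Cremers, D., Bischof, H., Chambolle, A.: Global solutions of variational models with convex regularization. SIAM J. Imaging Sci. \textbf{3}, 1122--1145 (2010)

\bibitem{vogt2020} Vogt, T., Haase, R., Bednarski, D., Lellmann, J.: On the connection between dynamical optimal transport and functional lifting. arXiv preprint (2020)

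\bibitem{wang2026} Wang, X., Zhou, X., Zhang, Z.: Curvature bounds for the cost of coherence in conditional optimal transport. arXiv:2610.09738 (2026)

\end{thebibliography}

\end{document}
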